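\documentclass[journal, twocolumn, 10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[linesnumbered, ruled]{algorithm2e}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Problem}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newcommand{\Nst}{N_{\rm st}}
\newcommand{\Nlin}{N_{\rm lin}}
\newcommand{\Nrel}{N_{\rm rel}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Communication plans for reachability and safety with approximation guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how few communications are needed to keep a networked control system in a given symmetric convex tube that enforces \textit{reachability} and \textit{safety}. Hashimoto and Dimarogonas gave a sufficient condition for a communication schedule to be valid, with no bound on its distance from the optimum. We obtain such a bound by rounding one convex program of polynomial size into a schedule and a control law. For a linear time-varying plant with $n$ states and ellipsoidal or zonotopic uncertainty, the schedule uses at most $1+\varepsilon$ times the worst-case number of communications of \textit{any} self-triggered strategy that respects the tube shrunk by the factor $11n(1+1/\varepsilon)$. This factor does not depend on the horizon. The result extends, with a curvature-dependent factor, to smooth nonlinear plants with additive disturbances in a ball. For linear plants and polyhedral tubes, the factor $1+1/\varepsilon$ suffices against affine controllers with fixed schedules, and improving this trade-off is NP-hard.
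\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a \textit{Networked Control System} (NCS), every exchange between the plant and the controller consumes bandwidth and energy. Event-triggered and self-triggered control save these resources by communicating aperiodically \cite{heemels}. When the plant is also subject to hard constraints, the question is how rarely one can communicate while still reaching a target (\textit{reachability}) and avoiding obstacles (\textit{safety}) under every disturbance.

Hashimoto and Dimarogonas \cite{hd} addressed this question for nonlinear plants in a non-convex free-space. They fix a reference trajectory, bound the tracking error by a scalar recursion derived from a $\delta$-ISS control Lyapunov function, and abstract the recursion into a finite transition system. Their main theorem states that every accepted schedule yields a valid trajectory. The condition is only sufficient. If no schedule is accepted, or if all accepted schedules communicate often, nothing follows about what another strategy could achieve.

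Later work has taken two main directions. Symbolic methods \cite{symbolic,pruekprasert} remove the stability assumption, but rely on grids whose size is exponential in the state dimension. For linear plants, Aspeel \textit{et al.} \cite{milp} formulate the joint design of schedules and an affine controller exactly as a mixed-integer linear program; their model also allows noisy output measurements. In \cite{lowrank,multiagent}, the number of scalar messages of a linear controller is expressed as a rank and reduced by nuclear norm heuristics. Optimal sampling schedules have also been studied for $h_2$ and $h_\infty$ criteria without hard constraints \cite{antunes}. To our knowledge, no method of polynomial size in the dimension and the horizon has come with an approximation guarantee for the number of communications under state and input constraints.

In this paper we give such a method. We keep the reference trajectory and the packet protocol of \cite{hd}, and we replace the Lyapunov function by a linear enclosure of the plant in a tube around the reference. Let $a,b>1$ satisfy $1/a+1/b\le1$.
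\begin{itemize}
\item Rounding one convex program gives a valid plan. It uses at most $a$ times as many communications as the best linear plan certified for the tube shrunk by $b$ (Theorem~\ref{thm:offline}).
\item For linear time-varying plants with polyhedral tubes and zonotopic uncertainty, this is the exact limit of polynomial time unless $\mathrm{P}=\mathrm{NP}$: the same guarantee is NP-hard to obtain when $1/a+1/b>1$ (Theorem~\ref{thm:hard}).
\item For linear plants with ellipsoidal or zonotopic uncertainty, the plan uses at most $a$ times the worst-case number of communications of any self-triggered strategy for the tube shrunk by $11nb$ (Theorem~\ref{thm:online}). The competitor may be nonlinear, have memory, and adapt its communication times to its measurements. Corollary~\ref{cor:smooth} treats smooth nonlinear plants with additive disturbances in a ball.
\end{itemize}
The sufficient condition is thus complemented by a converse. If the program is infeasible or has a large value, then every self-triggered strategy for the smaller tube fails or communicates often. All comparisons are relative to the given reference and tube.

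Several ingredients are borrowed: disturbance feedback \cite{goulart}, packets of predicted inputs \cite{quevedo}, and the treatment of linearization errors as disturbances \cite{althoff}. The rounding adapts the filtering method of Lin and Vitter \cite{linvitter}, and the hardness proof starts from a theorem of Guruswami and Lee \cite{gl}. The converse combines a martingale argument, which extracts a fixed schedule from an adaptive strategy, with causal and time-varying forms of Nesterov's $\pi/2$ theorem \cite{nesterov} and of the Boyd--Doyle inequality \cite{boyddoyle}. We prove the forms that we need. Without communication constraints, affine and general policies were compared in \cite{bip} for scalar states and in \cite{bg} for two stages.

Section~II formulates the problem. Sections~III and IV present the control and communication strategies. Section~V treats a linear and a nonlinear case, and Section~VI concludes.

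\smallskip
\noindent
\textbf{Notations.} $\mathbb{N}_{s:t}$ is the set of integers in $[s,t]$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. A minimum over the empty set is $\infty$.

\section{Problem formulation}
\subsection{Plant dynamics and tube}
Consider the plant
\begin{equation}\label{sys}
x_{k+1}=f_k(x_k,u_k,w_k),\quad x_0\in{\cal X}_I,\ w_k\in{\cal W},
\end{equation}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$ and $k\in\mathbb{N}_{0:L-1}$. As in \cite{hd}, a trajectory is \textit{valid} if all inputs lie in ${\cal U}$, all states lie in the possibly non-convex free-space ${\cal X}$, and $x_L$ lies in the target ${\cal X}_F$. A reference with $\hat x_{k+1}=f_k(\hat x_k,\hat u_k,0)$ is given, for instance by a motion planner. Put $e_k=x_k-\hat x_k$ and $v_k=u_k-\hat u_k$, with the convention $v_L=0$.

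The room around the reference is described by finitely many \textit{outputs}
\[
y_i=C_ie_{k_i}+D_iv_{k_i},\quad k_i\in\mathbb{N}_{0:L},\ i\in I.
\]
The \textit{tube of size} $\rho>0$ consists of the sets
\[
{\cal Y}_k(\rho)=\{(e,v):\|C_ie+D_iv\|\le\rho\ \text{whenever } k_i=k\}.
\]
The outputs are chosen so that every trajectory in the tube of size $1$ is valid. This covers balls, ellipsoids, symmetric polyhedra and their intersections. The tube is \textit{polyhedral} if all outputs are scalar.

\subsection{Linear enclosure}
Uncertainty is described by finitely many \textit{channels} $j\in J$, each with a time $t_j\in\mathbb{N}_{0:L}$ and a matrix $E_j$ with $n$ rows. Let $\Omega$ be the set of $\omega=(\omega_j)_{j\in J}$ with $\|\omega_j\|\le1$ for all $j$, and put
\[
d_k=\sum_{j:\,t_j=k}E_j\omega_j,\qquad {\cal D}_k=\{d_k:\omega\in\Omega\}.
\]
Thus ${\cal D}_k$ can be any centered ellipsoid or zonotope. The \textit{linear model} is
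\begin{equation}\label{model}
e_0=d_0,\qquad e_{k+1}=A_ke_k+B_kv_k+d_{k+1}.
\end{equation}
Write ${\cal F}_k(e,v)=f_k(\hat x_k+e,\hat u_k+v,{\cal W})-\hat x_{k+1}$.

\begin{myas}\label{as:outer}
We have ${\cal X}_I-\hat x_0\subseteq{\cal D}_0$, and
\[
{\cal F}_k(e,v)\subseteq A_ke+B_kv+{\cal D}_{k+1}
\]
for all $k<L$ and $(e,v)\in{\cal Y}_k(1)$.
\end{myas}

Validity needs only Assumption~\ref{as:outer}. The comparison with self-triggered strategies also needs the plant to realize a fraction of the modeled uncertainty.

\begin{mydef}\label{def:tight}
For $\theta,\rho>0$, the model is \textit{$(\theta,\rho)$-tight} if $\theta{\cal D}_0\subseteq{\cal X}_I-\hat x_0$, and
\[
A_ke+B_kv+\theta{\cal D}_{k+1}\subseteq{\cal F}_k(e,v)
\]
for all $k<L$ and $(e,v)\in{\cal Y}_k(\rho)$.
\end{mydef}

If the plant is linear and ${\cal W}$, ${\cal X}_I-\hat x_0$ are centered ellipsoids or zonotopes, then \eqref{model} can be taken to be the error dynamics itself. We then call the model \textit{exact}. An exact model satisfies Assumption~\ref{as:outer} and is $(1,\rho)$-tight for every $\rho$.

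\subsection{Overview of the communication strategy}
The first communication occurs at time $0$. At a communication time $s$, a \textit{self-triggered strategy} chooses a time $t\in\mathbb{N}_{s+1:L}$ and a packet $u_s,\dots,u_{t-1}$, as arbitrary functions of $x_0,\dots,x_s$. The plant applies the packet, and communicates again at $t$ if $t<L$. This class contains the offline and the online algorithm of \cite{hd}. The strategy constructed below has fixed communication times and needs only $x_s$ to be transmitted.

\subsection{Problem formulation}
Let $\Nst(\rho)$ be the least $N$ such that some self-triggered strategy keeps \eqref{sys} in the tube of size $\rho$ with at most $N$ communications, for all initial states and disturbances.

\begin{mypro}
Design control and communication strategies that make every trajectory valid, and bound their number of communications in terms of $\Nst$.
\end{mypro}

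\section{Control strategy}
\subsection{Offline procedure}
Stack the inputs as $v=(v_0,\dots,v_{L-1})$. The outputs of \eqref{model} have the form $y_i=\sum_jG_{ij}\omega_j+H_iv$, where $G_{ij}=0$ if $k_i<t_j$.

\begin{mydef}
A \textit{schedule} is a set $S\subseteq\mathbb{N}_{0:L-1}$ containing $0$. The \textit{reaction time} of channel $j$ is
\[
\tau_j=\min\{s\in S\cup\{L\}:s\ge t_j\}.
\]
A \textit{linear plan} is a schedule together with a linear map $v=M\omega=\sum_jM_j\omega_j$, where the rows of $M_j$ belonging to times $k<\tau_j$ vanish. Its \textit{loads} are
\begin{equation}\label{load}
\lambda_i=\sum_{j\in J}\|G_{ij}+H_iM_j\|,\quad i\in I.
\end{equation}
We denote by $\Nlin(\rho)$ the least $|S|$ among linear plans with all loads at most $\rho$.
\end{mydef}

\begin{myrem}[On affine controllers]\label{rem:affine}
Suppose that the model is exact and the tube is polyhedral. An affine controller with memory and a fixed schedule $S$ produces $v=v^0+M\omega$ for some linear plan $(S,M)$. Then $\max_{\omega\in\Omega}|y_i|=|H_iv^0|+\lambda_i$. Hence every such controller needs at least $\Nlin(\rho)$ communications to respect the tube of size $\rho$.
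\end{myrem}

\subsection{Control strategy}\label{sec:control}
The controller does not observe $\omega$, so it stores values that explain its measurements. At time $s\in S$ it does the following.
\begin{enumerate}
\item For the channels with $\tau_j=s$, it chooses and stores vectors $\tilde\omega_j$ with $\|\tilde\omega_j\|\le1$. They are chosen so that \eqref{model}, driven by all stored vectors and the past inputs, reaches the measured error $e_s$ at time $s$.
\item It transmits $u_k=\hat u_k+\sum_{j:\,\tau_j\le s}(M_j\tilde\omega_j)_k$ for all $k\ge s$ preceding the next element of $S\cup\{L\}$.
\end{enumerate}
The first step is a convex feasibility problem.

\section{Communication strategy}
\subsection{Bounding the error propagation}
\begin{mylem}\label{lem:valid}
Let Assumption~\ref{as:outer} hold, and let a linear plan have all loads at most $1$. Then the first step in Section~\ref{sec:control} is always feasible, and every trajectory of \eqref{sys} stays in the tube of size $1$. In particular, every trajectory is valid.
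\end{mylem}
\begin{proof}
If $\omega\in\Omega$ agrees with the vectors stored so far, then $M\omega$ agrees with all inputs transmitted so far, because $(M\omega)_k$ involves only channels with $\tau_j\le k$. We show by induction that at each time $k$ there is such an $\omega$ for which \eqref{model} with $v=M\omega$ reaches the actual error $e_k$.

For $k=0$ this follows from ${\cal X}_I-\hat x_0\subseteq{\cal D}_0$. Suppose that it holds at time $k$. The actual outputs at time $k$ then equal $\sum_j(G_{ij}+H_iM_j)\omega_j$, so $(e_k,v_k)\in{\cal Y}_k(1)$ by \eqref{load}. If $k<L$, Assumption~\ref{as:outer} gives $e_{k+1}-A_ke_k-B_kv_k\in{\cal D}_{k+1}$. We can therefore redefine the $\omega_j$ with $t_j=k+1$ so that the model reaches $e_{k+1}$. If $k+1\in S$, this $\omega$ shows that the first step is feasible. Replacing its entries by the newly stored vectors leaves the model state at time $k+1$ unchanged, which completes the induction.
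\end{proof}

\subsection{The scalar approach and its limits}\label{sec:scalar}
The certificate in \cite[Lemma~1]{hd} is a recursion $\nu_{k+1}=g_{c_k}(\nu_k)$, where $c_k\in\{0,1\}$ indicates communication and $g_0,g_1$ are nondecreasing. Each $\nu_k$ must lie below a threshold that depends only on $k$ and $c_k$. In \cite[Theorem~1]{hd}, the values $\nu_k$ are rounded up to a grid.

The grid can be removed by the usual dominance rule for constrained shortest paths. Among admissible prefixes with the same length and the same number of communications, one with the smallest $\nu_k$ admits every continuation that the others admit. Keeping one prefix for each length and count therefore finds the best certified schedule with $O(L^2)$ evaluations of $g_0,g_1$. Even this schedule can be worse than necessary by an unbounded factor (Section~\ref{sec:linear}). This motivates optimizing the packets together with the schedule.

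For a strongly nonlinear plant, the Lyapunov certificate may succeed where a linear enclosure does not. When both apply, one can run both methods and keep the better result, which is never worse than the offline schedule of \cite{hd}.

\subsection{Relaxing the scheduling problem}
We allow each channel to be split among several reaction times.

\begin{mydef}\label{def:rel}
The \textit{relaxation at level} $\rho$ has variables $c_t\in[0,1]$ for $t\in\mathbb{N}_{0:L-1}$, with $c_0=1$. For each $j\in J$ and $\tau\in\mathbb{N}_{t_j:L}$, it also has a scalar $z_{j\tau}\ge0$ and a matrix $M_{j\tau}$ whose rows belonging to times $k<\tau$ vanish. It minimizes $\sum_tc_t$ subject to
\begin{align}
&\textstyle\sum_\tau z_{j\tau}=1,\quad z_{j\tau}\le c_\tau\ \ (\tau<L), && j\in J,\label{rel1}\\
&\textstyle\sum_{j}\sum_\tau\|z_{j\tau}G_{ij}+H_iM_{j\tau}\|\le\rho, && i\in I.\label{rel2}
\end{align}
Its value is denoted by $\Nrel(\rho)$.
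\end{mydef}

The program is convex. If it is feasible, the minimum is attained, since the feasible values of $c$, $z$ and the products $H_iM_{j\tau}$ form a compact set.

\begin{mylem}\label{lem:mix}
Suppose that a random linear plan takes finitely many values, always has $|S|\le N$, and satisfies $\E\lambda_i\le\rho$ for all $i$. Then $\Nrel(\rho)\le N$. In particular, $\Nrel(\rho)\le\Nlin(\rho)$.
\end{mylem}
\begin{proof}
Set $c_t=\Pr(t\in S)$, $z_{j\tau}=\Pr(\tau_j=\tau)$ and $M_{j\tau}=\E[M_j\mathbf{1}_{\tau_j=\tau}]$. Then \eqref{rel1} holds and $\sum_tc_t\le N$. By Jensen's inequality, the left side of \eqref{rel2} is at most $\E\lambda_i$.
\end{proof}

\subsection{Generating the communication plan}
Algorithm~\ref{alg} communicates whenever the accumulated fractional communication passes a multiple of $1/a$. For each channel it discards the responses that start too early and rescales the others.

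\begin{algorithm}[t]
\small
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{linear model, tube, $a,b>1$ with $1/a+1/b\le1$}
\Output{linear plan $(S,M)$}
Solve the relaxation at level $1/b$, and stop if it is infeasible\;
$m_{-1}=0$ and $m_t=\lfloor a\sum_{s\le t}c_s\rfloor$ for $t\in\mathbb{N}_{0:L-1}$\;
$S=\{t:m_t>m_{t-1}\}$, with reaction times $\tau_j$\;
\For{$j\in J$}{
$p_j=\sum_{\tau\ge\tau_j}z_{j\tau}$ and $M_j=p_j^{-1}\sum_{\tau\ge\tau_j}M_{j\tau}$\;}
\caption{Derivation of the communication plan.}\label{alg}
\end{algorithm}

\begin{mythm}\label{thm:offline}
Let Assumption~\ref{as:outer} hold, and let $a,b>1$ satisfy $1/a+1/b\le1$. Suppose that $\Nrel(1/b)<\infty$, which is the case whenever $\Nlin(1/b)<\infty$. Then Algorithm~\ref{alg} returns a linear plan with
\[
|S|\le a\,\Nrel(1/b)\le a\,\Nlin(1/b).
\]
Under the control strategy of Section~\ref{sec:control}, every trajectory of \eqref{sys} stays in the tube of size $1$ and is valid.
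\end{mythm}
\begin{proof}
Since $c_0=1$, we have $0\in S$. Moreover, $|S|\le m_{L-1}\le a\Nrel(1/b)$, and Lemma~\ref{lem:mix} gives the second inequality.

Fix a channel $j$. No element of $S$ lies in $[t_j,\tau_j)$, so $m_{\tau_j-1}=m_{t_j-1}$. Together with \eqref{rel1}, this gives
\[
1-p_j=\sum_{t_j\le\tau<\tau_j}z_{j\tau}\le\sum_{t_j\le\tau<\tau_j}c_\tau<\frac1a .
\]
Hence $p_j>1/b$. The rows of $M_j$ before time $\tau_j$ vanish, so $(S,M)$ is a linear plan. Furthermore,
\begin{align*}
\|G_{ij}+H_iM_j\|&=\frac1{p_j}\Big\|\sum_{\tau\ge\tau_j}(z_{j\tau}G_{ij}+H_iM_{j\tau})\Big\|\\
&\le b\sum_\tau\|z_{j\tau}G_{ij}+H_iM_{j\tau}\|.
\end{align*}
Summing over $j$ and using \eqref{rel2} yields $\lambda_i\le1$, so Lemma~\ref{lem:valid} applies.
\end{proof}

\subsection{Discussion on the computational complexity}
The relaxation contains $O(|I||J|L)$ norms of affine expressions, so it is a semidefinite program of polynomial size. The rounding uses only feasibility: any feasible point gives a valid plan with $|S|\le a\sum_tc_t$. If all outputs and channels are scalar, which corresponds to polyhedral tubes and zonotopic uncertainty, the relaxation is a linear program. For rational data, Algorithm~\ref{alg} then runs exactly in polynomial time.

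In this class the condition $1/a+1/b\le1$ is sharp. We use the following result of Guruswami and Lee \cite{gl}. \textit{For all integers $Q,\chi\ge2$ and every $\epsilon>0$, it is NP-hard to distinguish the following two cases for a $Q\chi$-uniform hypergraph with $p$ vertices:}
\begin{itemize}
\item[(Y)] \textit{the vertices can be colored with $\chi$ colors so that every edge has at least $Q-1$ vertices of each color;}
\item[(N)] \textit{every set of at least $\epsilon p$ vertices contains an edge.}
\end{itemize}

\begin{mythm}\label{thm:hard}
Fix $a,b\ge1$ with $1/a+1/b>1$. Given an integer $N$ and a linear time-varying plant with an exact model, rational data, and scalar outputs and channels, it is NP-hard to distinguish $\Nlin(1/b)\le N$ from $\Nst(1)>aN$. Here the state dimension is part of the input.
\end{mythm}
\begin{proof}
Choose integers $0<r<\chi$ with $1-1/b<r/\chi<1/a$, and $\epsilon>0$ with $ar/\chi\le1-2\epsilon$. Put $K=Q\chi$, where $Q\ge2$ is so large that
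\begin{equation}\label{choiceQ}
\frac{K-r(Q-1)}{K-1}\le\frac1b .
\end{equation}
This is possible because the left side tends to $1-r/\chi$. Take a $K$-uniform hypergraph on $\mathbb{N}_{1:p}$. We may assume $p\ge a/\epsilon$, since smaller instances can be decided by enumeration.

Let $n=p$, $m=1$, $L=p+1$ and $N=1+\lfloor rp/\chi\rfloor$. Let $\delta_1,\dots,\delta_p$ be the coordinate vectors and $\delta_0=\delta_{p+1}=0$. The plant is
\[
x_{k+1}=x_k+\delta_ku_k+\delta_{k+1}w_k,\quad x_0=0,\ |w_k|\le1,
\]
with zero reference. Channel $j\in\mathbb{N}_{1:p}$ has $t_j=j$ and $\omega_j=w_{j-1}$, and the $j$th coordinate of $x_L$ is $\omega_j+u_j$. For each edge $F$, the tube of size $1$ requires
\begin{equation}\label{edge}
\sum_{j\in F}|\omega_j+u_j|\le K-1 .
\end{equation}
This is expressed by $2^K$ scalar outputs at time $L$, one for each sign pattern. Since $K$ is constant, the instance has polynomial size.

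In case (Y), let $S$ consist of $0$ and the $r$ smallest color classes, so that $|S|\le N$. Use $u_j=-\omega_j$ for $j\in S\setminus\{0\}$ and zero inputs otherwise. Every edge has at most $K-r(Q-1)$ vertices outside $S$. By \eqref{choiceQ}, all loads are at most $1/b$.

In case (N), take any self-triggered strategy that enforces \eqref{edge}. If $j$ is not a communication time, then this fact and the input $u_j$ are determined before $w_{j-1}$ acts. Choose $w_{j-1}=\pm1$ so that $|\omega_j+u_j|\ge1$, and set the other disturbances to zero. By \eqref{edge}, the times without communication on this trajectory contain no edge. The strategy therefore communicates more than $(1-\epsilon)p$ times, whereas $aN\le a+(1-2\epsilon)p\le(1-\epsilon)p$.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method can certify a better trade-off, even if it may use nonlinear self-triggered strategies.

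\subsection{Comparison with online approaches}
An online strategy can choose its communication times after seeing the state, and it need not be linear. The next theorem shows that the relaxation bounds its worst-case number of communications as well.

\begin{mythm}\label{thm:online}
If the model is $(\theta,\rho)$-tight, then
\begin{equation}\label{converse}
\Nrel(11n\rho/\theta)\le\Nst(\rho).
\end{equation}
Suppose in addition that Assumption~\ref{as:outer} holds, that $a,b>1$ satisfy $1/a+1/b\le1$, that $\rho\le\theta/(11nb)$, and that $\Nst(\rho)<\infty$. Then Algorithm~\ref{alg} returns a plan that makes every trajectory valid and satisfies
\[
|S|\le a\,\Nst(\rho).
\]
\end{mythm}

For an exact model, the choice $a=1+\varepsilon$, $b=1+1/\varepsilon$ gives
\[
|S|\le(1+\varepsilon)\,\Nst\!\left(\frac{1}{11n(1+1/\varepsilon)}\right).
\]
No stability assumption is involved, and the factors depend neither on $L$ nor on the number of inputs or constraints.

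We need two lemmas, which are proved in the Appendix. Below, $\zeta=(\zeta_j)$ denotes a vector of channel values without norm constraints, and $\|\zeta\|_\gamma^2=\sum_j\gamma_j\|\zeta_j\|^2$.

\begin{mylem}\label{lem:scale}
Let $Y$ map $\Omega$ into a Euclidean space, with $\|Y(\omega)\|\le R$ for all $\omega$. Let $G$ be a matrix and $Q_0,\dots,Q_L$ orthogonal projections such that, for each $t$, the vector $Q_t(Y(\omega)-G\omega)$ depends only on the $\omega_j$ with $t_j<t$. Then there are $\gamma_j\ge0$ with $\sum_j\gamma_j\le\frac\pi2R^2$ such that
\[
\|Q_tG\zeta\|\le\|\zeta\|_\gamma
\]
for every $t$ and every $\zeta$ supported on $\{j:t_j\ge t\}$.
\end{mylem}

\begin{mylem}\label{lem:abs}
Let $T=(T_{ij})$ be a block matrix with $T_{ij}=0$ for $k_i<t_j$. Suppose that, for every $k$, the submatrix with $k_i\ge k\ge t_j$ has rank at most $d$. Then, for all nonnegative vectors $p=(p_i)$ and $q=(q_j)$,
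\[
\sum_{i,j}p_i\|T_{ij}\|q_j\le2d\,\|T\|\,\|p\|\,\|q\| .
\]
\end{mylem}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The second assertion follows from \eqref{converse} and Theorem~\ref{thm:offline}, since $\Nrel$ is nonincreasing. To prove \eqref{converse}, take a strategy attaining $N=\Nst(\rho)<\infty$, and apply it to \eqref{model} with $d_k\in\theta{\cal D}_k$. By Definition~\ref{def:tight} and induction on $k$, each resulting trajectory is an error trajectory of the plant and stays in the tube of size $\rho$. After dividing errors and inputs by $\theta$, we obtain a strategy for \eqref{model} with at most $N$ communications and $\|y_i\|\le R:=\rho/\theta$ for all $\omega\in\Omega$.

We claim that, for every probability vector $\mu$ on $I$, some linear plan satisfies
\begin{equation}\label{claim}
|S|\le N,\qquad\sum_i\mu_i\lambda_i<11nR .
\end{equation}
Given the claim, the convex hull of the load vectors of plans with $|S|\le N$ meets the open convex set $\{\lambda:\lambda_i<11nR\ \forall i\}$. Otherwise a separating hyperplane, whose normal must be nonnegative, would give a vector $\mu$ that contradicts \eqref{claim}. Lemma~\ref{lem:mix} then yields \eqref{converse}.

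To prove the claim, fix $\mu$ and stack the weighted outputs as
\[
Y=(\sqrt{\mu_i}\,y_i)_{i\in I}=\bar G\omega+\bar Hv .
\]
The strategy ensures $\|Y\|\le R$. Let $Q_t$ be the orthogonal projection onto the orthogonal complement of
\[
\{\bar Hv:v_k=0\text{ for all }k<t\}.
\]
Thus $Q_tY$ is the part of $Y$ that inputs from time $t$ onwards cannot change, and $Q_L$ is the identity.

\textit{Step 1: extracting a schedule.} For $s\le t$, let $\omega^{s,t}$ maximize $\|Q_t\bar G\omega\|$ over the $\omega\in\Omega$ supported on $\{j:s<t_j\le t\}$, and call the maximum $h(s,t)$. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. We play the following disturbance against the strategy. The channels with $t_j=0$ are zero. When the strategy, at its $r$th communication time $s_r$, chooses $s_{r+1}$, we use $\epsilon_r\omega^{s_r,s_{r+1}}$ on the channels with $s_r<t_j\le s_{r+1}$. Once some $s_r$ equals $L$, we set all later ones to $L$.

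Let $\E_r$ denote expectation conditional on $\epsilon_1,\dots,\epsilon_r$. The times $s_r,s_{r+1}$ and all inputs before $s_{r+1}$ are determined by $\epsilon_1,\dots,\epsilon_{r-1}$. Hence
\[
\E_rY-\E_{r-1}Y=\epsilon_r\bar G\omega^{s_r,s_{r+1}}+\bar H(\E_rv-\E_{r-1}v),
\]
and $Q_{s_{r+1}}$ annihilates the last term. This martingale difference therefore has norm at least $h(s_r,s_{r+1})$. By orthogonality of martingale differences, $\E\sum_rh(s_r,s_{r+1})^2\le\E\|Y\|^2\le R^2$. Fix an outcome with
\begin{equation}\label{hsum}
\sum_rh(s_r,s_{r+1})^2\le R^2,
\end{equation}
and let $S$ be its set of communication times. Then $|S|\le N$.

\textit{Step 2: choosing weights.} Under the strategy, $Q_t(Y-\bar G\omega)=Q_t\bar Hv$ depends only on the inputs before $t$, and hence only on the $\omega_j$ with $t_j<t$. Lemma~\ref{lem:scale} gives weights $\gamma$ of total at most $\frac\pi2R^2$.

Next, let $s<t$ be consecutive elements of $S\cup\{L\}$. Apply Lemma~\ref{lem:scale} to the channels with $s<t_j\le t$, with $G=Q_t\bar G$, $Y(\omega)=G\omega$, and all projections equal to the identity. This gives weights $\gamma'$ on these channels, of total at most $\frac\pi2h(s,t)^2$, such that $\|Q_t\bar G\zeta\|\le\|\zeta\|_{\gamma'}$ for every $\zeta$ supported on them. Put $\gamma'_j=0$ if $t_j=0$.

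Define $\bar\gamma_j=2\gamma_j+2\gamma'_j+\delta$. Since $4\sqrt{2\pi}<11$, \eqref{hsum} allows us to choose $\delta>0$ with
\begin{equation}\label{total}
4\Big(\sum_j\bar\gamma_j\Big)^{1/2}<11R .
\end{equation}
For every $t\in S\cup\{L\}$ and every $\zeta\ne0$ supported on $\{j:\tau_j\ge t\}$, we have
\begin{equation}\label{arveson}
\|Q_t\bar G\zeta\|^2<\|\zeta\|_{\bar\gamma}^2 .
\end{equation}
For $t=0$ this follows from the choice of $\gamma$. For $t>0$ with predecessor $s$, write $\zeta=\zeta'+\zeta''$, with $\zeta'$ supported on $s<t_j\le t$ and $\zeta''$ on $t_j>t$. The left side of \eqref{arveson} is then at most $2\|\zeta'\|_{\gamma'}^2+2\|\zeta''\|_\gamma^2$.

\textit{Step 3: constructing a linear controller.} Condition \eqref{arveson} has the form of Arveson's distance criterion \cite{arveson}. We need a controller of low order, so we use the game argument of $H_\infty$ control \cite{basar}. For $s\in S\cup\{L\}$, start \eqref{model} from $e_s=e$, drive it by $\zeta$ supported on $\{j:t_j>s\}$, and put
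\[
V_s(e)=\sup_\zeta\ \min_{v_s,\dots,v_{L-1}}\Big[\sum_{k_i\ge s}\mu_i\|y_i\|^2-\|\zeta\|_{\bar\gamma}^2\Big].
\]
Let $s\in S$ have successor $t$, and write $\bar v=(v_s,\dots,v_{t-1})$. Let $\psi(e,\bar v,\zeta)$ be the minimum of the bracket over $v_t,\dots,v_{L-1}$. This is a quadratic form. It is nonnegative when $\zeta=0$, and hence convex in $\bar v$. It is strictly concave in $\zeta$ by \eqref{arveson}, because $\psi(0,0,\zeta)=\|Q_t\bar G\zeta\|^2-\|\zeta\|^2_{\bar\gamma}$.

Consequently, $\max_\zeta\psi$ is a nonnegative quadratic form in $(e,\bar v)$, and it has a minimizer $\bar v=K_se$ that is linear in $e$. At this minimizer and the corresponding maximizer, the gradients of $\psi$ in $\bar v$ and in $\zeta$ vanish. The pair is thus a saddle point, and $V_s(e)=\max_\zeta\psi(e,K_se,\zeta)$. Maximizing only over the channels with $t_j>t$ shows that the packet $K_se_s$ ensures
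\[
\sum_{s\le k_i<t}\mu_i\|y_i\|^2+V_t(e_t)\le V_s(e_s)+\sum_{s<t_j\le t}\bar\gamma_j\|\zeta_j\|^2 .
\]
We also have $V_L(e_L)=\sum_{k_i=L}\mu_i\|y_i\|^2$, and \eqref{arveson} with $t=0$ gives $V_0(e_0)\le\sum_{t_j=0}\bar\gamma_j\|\zeta_j\|^2$ for $e_0=\sum_{t_j=0}E_j\zeta_j$. Summing over $s\in S$, we find that this closed loop satisfies $\|Y\|\le\|\zeta\|_{\bar\gamma}$ for all $\zeta$. Its inputs have the form $v=M\zeta$, and channel $j$ affects no packet sent before $\tau_j$. Hence $(S,M)$ is a linear plan.

\textit{Step 4: bounding the loads.} Let
\[
T_{ij}=\sqrt{\mu_i/\bar\gamma_j}\,(G_{ij}+H_iM_j).
\]
By Step 3, $\|T\|\le1$. If only channels with $t_j\le k$ are active, then all outputs from time $k$ onwards are linear functions of $(e_k,e_s)$, where $s$ is the last element of $S$ with $s\le k$. Lemma~\ref{lem:abs} therefore applies with $d=2n$. Taking $p_i=\sqrt{\mu_i}$ and $q_j=\sqrt{\bar\gamma_j}$, and using \eqref{total}, we obtain
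\[
\sum_i\mu_i\lambda_i\le4n\Big(\sum_j\bar\gamma_j\Big)^{1/2}<11nR .
\]
This proves \eqref{claim}.
\end{proof}

\section{Illustrative examples}
\subsection{Linear case}\label{sec:linear}
For an integer $p\ge1$, consider
\[
x_{k+1}=x_k+1+u_k+w_k,\quad|u_k|\le2,\ |w_k|\le1,
\]
with $L=8p$, ${\cal X}_I=\{0\}$, ${\cal X}=[-2p,10p]$ and ${\cal X}_F=[6p,10p]$. Take the reference $\hat x_k=k$, $\hat u_k=0$ and the tube $|e_k|\le2p$, $|v_k|\le2$.

Both algorithms of \cite{hd} apply the reference input at every step without communication. For $w_k\equiv1$ and $N$ communications, this gives $e_L\ge8p-2N$. They therefore need $N\ge3p=3L/8$, whatever Lyapunov function, feedback law and grid are used.

Now take $S=\{0,p,\dots,7p\}$, and cancel each channel with $\tau_j<L$ in $p$ equal parts at the times $\tau_j,\dots,\tau_j+p-1$. At most $p$ channels contribute to each input, so the input loads are at most $1/2$. At time $rp+\ell$ with $0\le\ell\le p$, the error contains $\ell$ new channels with coefficient $1$ and at most $p$ older ones with coefficient $1-\ell/p$. The state loads are thus also at most $1/2$, and $\Nlin(1/2)\le8$. By Theorem~\ref{thm:offline} with $a=b=2$, Algorithm~\ref{alg} uses at most $16$ communications for every $p$.

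\subsection{Nonlinear case}
Let $f_k(x,u,w)=\phi_k(x,u)+w$ and ${\cal W}=\{w\in\mathbb{R}^n:\|w\|\le w_{\max}\}$ with $w_{\max}>0$. Let ${\cal X}_I-\hat x_0$ be a centered ellipsoid or zonotope. Suppose that, in the tube of size $1$ and for $k<L$, we have $\|(e,v)\|\le r$ and the Jacobian of $\phi_k$ is Lipschitz with constant $\ell$. Put
\[
\eta=\ell r^2/(2w_{\max}).
\]
Take for $A_k,B_k$ the Jacobians along the reference. Let ${\cal D}_0={\cal X}_I-\hat x_0$ and ${\cal D}_k=(1+\eta){\cal W}$ for $k\ge1$.

\begin{mycor}\label{cor:smooth}
In this setting, let $a,b>1$ satisfy $1/a+1/b\le1$, and put $\rho=1/(12nb(1+\eta))$. If $\Nst(\rho)<\infty$, then Algorithm~\ref{alg} returns a plan that makes every trajectory of the nonlinear plant valid and uses at most $a\Nst(\rho)$ communications.
\end{mycor}
\begin{proof}
In the tube of size $\sigma\le1$, the linearization error is at most $\sigma^2\eta w_{\max}$. The case $\sigma=1$ gives Assumption~\ref{as:outer}. Let $\theta=11/(12(1+\eta))$. Since $\rho^2\eta\le1/12$, we have $\theta(1+\eta)+\rho^2\eta\le1$. In the tube of size $\rho$, any element of $\theta{\cal D}_{k+1}$ minus the linearization error therefore lies in ${\cal W}$. The model is thus $(\theta,\rho)$-tight, and Theorem~\ref{thm:online} applies because $\rho=\theta/(11nb)$.
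\end{proof}

\section{Conclusion and future work}
We have rounded one convex program into a valid communication plan with a bound on its number of communications. For linear time-varying plants with polyhedral tubes and zonotopic uncertainty, its trade-off against linear plans is the best possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$. When the linear model is tight, the plan also competes with all self-triggered strategies, with a loss in tube size that is linear in the state dimension and independent of the horizon.

We do not claim that the factor $11n$ is optimal. The results do not cover the choice of the reference, noisy measurements, or event-triggered strategies in which the plant itself initiates communication. These are natural directions for future work.

\begin{thebibliography}{20}
\bibitem{heemels}
W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE CDC}, 2012, pp. 3270--3285.

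\bibitem{hd}
K.~Hashimoto and D.~V. Dimarogonas, ``Synthesizing communication plans for reachability and safety specifications,'' arXiv:1902.07461, 2019.

\bibitem{symbolic}
K.~Hashimoto, A.~Saoud, M.~Kishida, T.~Ushio, and D.~V. Dimarogonas, ``A symbolic approach to the self-triggered design for networked control systems,'' arXiv:1908.04750, 2019.

\bibitem{pruekprasert}
S.~Pruekprasert, C.~Eberhart, and J.~Dubut, ``Symbolic self-triggered control of continuous-time non-deterministic systems without stability assumptions for 2-LTL specifications,'' arXiv:2010.11663, 2020.

\bibitem{milp}
A.~Aspeel, K.~Rutledge, R.~M. Jungers, B.~Macq, and N.~Ozay, ``Optimal control for linear networked control systems with information transmission constraints,'' arXiv:2109.10666, 2021.

\bibitem{lowrank}
A.~Aspeel, J.~Nylof, J.~S. Li, and N.~Ozay, ``A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback,'' \emph{IEEE Control Systems Letters}, vol.~7, pp. 3609--3614, 2023.

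\bibitem{multiagent}
M.~Yang, J.~Yu, and N.~Ozay, ``Safe control of multi-agent systems with minimal communication,'' arXiv:2512.13021, 2025.

\bibitem{antunes}
D.~J. Antunes and J.~P. Hespanha, ``Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control,'' arXiv:2310.17031, 2023.

\bibitem{goulart}
P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{quevedo}
D.~E. Quevedo and D.~Ne\v{s}i\'c, ``Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, 2011.

\bibitem{althoff}
M.~Althoff, O.~Stursberg, and M.~Buss, ``Reachability analysis of nonlinear systems with uncertain parameters using conservative linearization,'' in \emph{Proc. IEEE CDC}, 2008.

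\bibitem{linvitter}
J.-H. Lin and J.~S. Vitter, ``$\epsilon$-approximations with minimum packing constraint violation,'' in \emph{Proc. ACM STOC}, 1992.

\bibitem{gl}
V.~Guruswami and E.~Lee, ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' \emph{Combinatorica}, vol.~38, 2018; also ECCC TR14-043.

\bibitem{nesterov}
Yu.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optimization Methods and Software}, vol.~9, 1998.

\bibitem{boyddoyle}
S.~Boyd and J.~Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems \& Control Letters}, vol.~9, 1987.

\bibitem{bip}
D.~Bertsimas, D.~A. Iancu, and P.~A. Parrilo, ``Optimality of affine policies in multistage robust optimization,'' \emph{Mathematics of Operations Research}, vol.~35, 2010.

\bibitem{bg}
D.~Bertsimas and V.~Goyal, ``On the power and limitations of affine policies in two-stage adaptive optimization,'' \emph{Mathematical Programming}, vol. 134, 2012.

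\bibitem{arveson}
W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{Journal of Functional Analysis}, vol.~20, 1975.

\bibitem{basar}
T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.

\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, 1972.
\end{thebibliography}

\appendix
\noindent
\textit{(Proof of Lemma~\ref{lem:scale})}: Minimize $\sum_j\gamma_j$ subject to $\|Q_tG\zeta\|^2\le\sum_j\gamma_j\|\zeta_j\|^2$ for all $t$ and all $\zeta$ supported on $\{j:t_j\ge t\}$. This is a semidefinite program, and the constraint for $t=0$ forces $\gamma_j\ge0$. Its dual maximizes
\[
\sum_t\tr(Q_tGX_tG^{\sf T}Q_t)
\]
over matrices $X_t\succeq0$ supported on $\{j:t_j\ge t\}$, subject to $\sum_t\tr(X_t)_{jj}=1$ for every $j$. Both programs are strictly feasible, so their optimal values are equal and attained. It suffices to bound the dual objective by $\frac\pi2R^2$.

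Take a dual feasible point and independent standard Gaussian vectors $\xi_0,\dots,\xi_L$, and put $g=\sum_tX_t^{1/2}\xi_t$. The covariance of the block $g_j$ has trace $1$. Write it as $\sum_r\sigma_{jr}o_{jr}o_{jr}^{\sf T}$ with orthonormal vectors $o_{jr}$ and $\sigma_{jr}>0$, and define
\[
\omega_j=\sum_r\sqrt{\sigma_{jr}}\,\operatorname{sign}(o_{jr}^{\sf T}g_j)\,o_{jr}.
\]
Then $\omega\in\Omega$, and $\omega$ takes finitely many values. If a centered scalar Gaussian $Z$ of variance $\sigma>0$ is jointly Gaussian with $\xi_t$, regression of $\xi_t$ on $Z$ gives $\E[\sqrt\sigma\operatorname{sign}(Z)\xi_t]=\sqrt{2/\pi}\,\E[Z\xi_t]$. Therefore
\[
\E[\omega\xi_t^{\sf T}]=\sqrt{2/\pi}\,\E[g\xi_t^{\sf T}]=\sqrt{2/\pi}\,X_t^{1/2}.
\]
By the support condition, the $\omega_j$ with $t_j<t$ are functions of $\xi_0,\dots,\xi_{t-1}$. Hence $Q_t(Y(\omega)-G\omega)$ is independent of $\xi_t$, and
\[
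Q_t\,\E[Y(\omega)\xi_t^{\sf T}]=\sqrt{2/\pi}\,Q_tGX_t^{1/2}.
\]
The coordinates of $\xi_0,\dots,\xi_L$ are orthonormal random variables, so Bessel's inequality gives
\[
R^2\ge\sum_t\big\|\E[Y(\omega)\xi_t^{\sf T}]\big\|_F^2\ge\frac2\pi\sum_t\|Q_tGX_t^{1/2}\|_F^2 .
\]
The last sum is the dual objective. \hfill$\Box$

\medskip
\noindent
\textit{(Proof of Lemma~\ref{lem:abs})}: By scaling, it suffices to prove the bound $2d\|p\|\|q\|$ when $\|T\|<1$. We first construct a contractive realization of $T$. Let $P_k$ set the blocks with $k_i<k$ to zero. For $k\in\mathbb{N}_{-1:L+1}$, define
\[
{\cal S}_k=\{P_kT\zeta:\zeta\text{ is supported on }t_j\le k\}.
\]
Then $\dim{\cal S}_k\le d$ and ${\cal S}_{-1}={\cal S}_{L+1}=\{0\}$. Equip ${\cal S}_k$ with the available storage \cite{willems}
\[
|\xi|_k^2=\sup_\zeta\big(\|\xi+T\zeta\|^2-\|\zeta\|^2\big),
\]
where $\zeta$ is supported on $t_j>k$. Since $\|T\|<1$, this is a finite quadratic form. It is at least $\|\xi\|^2$, so it defines an inner product. Adjoints and singular values below refer to these inner products.

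Let ${\sf A}_k:{\cal S}_k\to{\cal S}_{k+1}$ be the restriction of $P_{k+1}$. Let ${\sf B}_j$ be the $j$th block column of $T$, viewed as a map into ${\cal S}_{t_j}$, and let ${\sf C}_i$ extract block $i$ from an element of ${\cal S}_{k_i}$. Fixing the entries $\zeta_j$ with $t_j=k+1$ in the supremum gives
\begin{multline*}
\sum_{k_i=k}\|{\sf C}_i\xi\|^2+\Big|{\sf A}_k\xi+\sum_{t_j=k+1}{\sf B}_j\zeta_j\Big|_{k+1}^2\\
\le|\xi|_k^2+\sum_{t_j=k+1}\|\zeta_j\|^2 .
\end{multline*}
Setting $\zeta=0$ gives the first inequality below. Dropping the output term and passing to the adjoint contraction gives the second:
\begin{align}
|{\sf A}_k\xi|_{k+1}^2+\sum_{k_i=k}\|{\sf C}_i\xi\|^2&\le|\xi|_k^2,\label{obs}\\
|{\sf A}_{t-1}^*\xi|_{t-1}^2+\sum_{t_j=t}\|{\sf B}_j^*\xi\|^2&\le|\xi|_t^2 .\label{ctr}
\end{align}

For $t\le k$, let $\Phi_{k,t}={\sf A}_{k-1}\cdots{\sf A}_t$, where $\Phi_{t,t}$ is the identity. Then $T_{ij}={\sf C}_i\Phi_{k_i,t_j}{\sf B}_j$ whenever $t_j\le k_i$. For each pair $(k,t)$, fix a singular value decomposition $\Phi_{k,t}=\sum_r\sigma_r{\sf u}_r{\sf v}_r^*$. For $k_i=k$ and $t_j=t$, put
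\[
\alpha_{i,t}=\sum_r\sigma_r\|{\sf C}_i{\sf u}_r\|^2,\quad
\beta_{k,j}=\sum_r\sigma_r\|{\sf B}_j^*{\sf v}_r\|^2 .
\]
The Cauchy--Schwarz inequality gives $\|T_{ij}\|^2\le\alpha_{i,t_j}\beta_{k_i,j}$. By \eqref{obs}, \eqref{ctr} and $\sqrt{1-x}\le1-x/2$,
\begin{align*}
\|\Phi_{k+1,t}\|_*&\le\sum_r\sigma_r|{\sf A}_k{\sf u}_r|_{k+1}\\
&\le\|\Phi_{k,t}\|_*-\frac12\sum_{k_i=k}\alpha_{i,t},\\
\|\Phi_{k,t-1}\|_*&\le\sum_r\sigma_r|{\sf A}_{t-1}^*{\sf v}_r|_{t-1}\\
&\le\|\Phi_{k,t}\|_*-\frac12\sum_{t_j=t}\beta_{k,j}.
\end{align*}
Since $\|\Phi_{t,t}\|_*\le d$, telescoping yields $\sum_{k_i\ge t}\alpha_{i,t}\le2d$ for every $t$ and $\sum_{t_j\le k}\beta_{k,j}\le2d$ for every $k$. Summing over the pairs with $t_j\le k_i$, we conclude that
\begin{align*}
\sum_{i,j}p_i\|T_{ij}\|q_j&\le\Big(\sum_{i,j}q_j^2\alpha_{i,t_j}\Big)^{1/2}\Big(\sum_{i,j}p_i^2\beta_{k_i,j}\Big)^{1/2}\\
&\le2d\,\|p\|\,\|q\| .
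\end{align*}
\hfill$\Box$

\end{document}
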